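\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbO}{\mathbb{O}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\cU}{\check{U}}
\newcommand{\PA}{P_{\widehat{U}_\perp}A}
\newcommand{\wlog}{\prec_{w\log}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\title{An Exact Perturbation Projection Error Bound for Every Noise Spectrum via Singular Value Pairing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix $A$ of rank at most $r$ is projected onto the leading $\ell\ge r$ left singular vectors of $A+Z$. We ask how much of $A$ can be lost for a given perturbation $Z$. For every $Z$ with at least $r+\ell$ rows and columns and every $0<q\le1$, we show that the largest possible Schatten-$q$ error is $\big(\sum_{i\le r}(\sigma_i(Z)+\sigma_{r+\ell+1-i}(Z))^q\big)^{1/q}$. We obtain similar exact formulas for the spectral norm, all Ky Fan norms, and products of leading singular values. A matching lower bound shows that, for these losses, the singular subspace is exactly minimax among deterministic subspace estimators, simultaneously for all noise spectra. The results strengthen the perturbation projection error bound of Luo, Han and Zhang to a log-majorization. They also give the optimal constant in every Schatten norm, extend the sharp truncated SVD error bound to $0<q<1$, and improve the associated $\sin\Theta$ bound.
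\end{abstract}

\section{Introduction}\label{sec:intro}

Consider an observation $B=A+Z\in\bbR^{m\times n}$, where the signal $A$ has rank at most $r$ and the perturbation $Z$ is arbitrary. Fix a truncation level $r\le\ell\le m\wedge n$ and write the singular value decompositions (SVDs)
\[
A=U\Sigma V^\top,\qquad
B=[\hU\ \ \hU_\perp]\begin{bmatrix}\hS_1&0\\0&\hS_2\end{bmatrix}\begin{bmatrix}\hV^\top\\ \hV_\perp^\top\end{bmatrix}.
\]
Here $U,V$ have $r$ orthonormal columns, $\hU,\hV$ have $\ell$, and $\hS_1$ holds the $\ell$ largest singular values of $B$, with ties broken arbitrarily. Throughout,
\[
p=\ell-r,\qquad z_i=\sigma_i(Z).
\]
We call $p$ the oversampling and $z_1\ge z_2\ge\cdots$ the noise spectrum.

The angles between $U$ and $\hU$ have been studied since Davis and Kahan \cite{DK70} and Wedin \cite{Wed72}. Later work includes bounds that involve only the unperturbed gap \cite{VL13,YWS15}, separate bounds for the left and right subspaces \cite{CZ18}, exact formulas and higher-order expansions \cite{LW20,ZL26}, and estimates for random noise \cite{OVW18,Wan24}. Our subject is the \emph{perturbation projection error} $\PA=A-\hU\hU^\top A$, the part of the signal that the empirical subspace misses. Unlike the angles, it can be controlled with no assumption on the singular values of $A$.

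For $\ell=r$, Zhang and Xia \cite{ZX18} showed that $\|\PA\|\le2\|Z\|$ and $\|\PA\|_F\le2\min\{\sqrt r\|Z\|,\|Z\|_F\}$. Luo, Han and Zhang \cite[Theorem 2]{LHZ21} improved this to the Schatten-$q$ bound
\begin{equation}\label{eq:LHZ}
\|\PA\|_q\le2\|Z_{\max(r)}\|_q=\Big(\sum_{i=1}^r(2z_i)^q\Big)^{1/q},\qquad 1\le q\le\infty,
\end{equation}
and based their analysis of the truncated SVD on it. One can obtain \eqref{eq:LHZ} from the triangle inequality and the splitting
\begin{equation}\label{eq:split}
\hU_\perp^\top AV=\hU_\perp^\top BV-\hU_\perp^\top ZV,
\end{equation}
since the $i$-th singular value of either term on the right is at most $z_i$. For $0<q<1$ the same argument gives the constant $2^{1/q}$, which diverges as $q\to0$.

The gain in \eqref{eq:LHZ} occurs when the noise spectrum decays. The sharpness examples in \cite{LHZ21}, however, have nearly equal nonzero noise singular values, so they do not tell us whether \eqref{eq:LHZ} is accurate in that regime. This suggests two questions. \emph{For a given $Z$, what is the largest projection error over all signals $A$? Could a different subspace do better if the noise spectrum were known?} We have not found either question in the literature.

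Call $f:[0,\infty)\to\bbR$ \emph{admissible} if it is continuous, nondecreasing and concave, and $t\mapsto f(e^t)$ is convex. Examples are $x^q$ for $0<q\le1$ and $\log(\varepsilon+x)$ for $\varepsilon>0$. Our main result is the following.

\begin{Theorem}\label{th:main}
Let $B=A+Z$ with $\rank(A)\le r$. For every $1\le k\le r$ and every admissible $f$,
\begin{equation}\label{eq:main}
\sum_{i=1}^kf\big(\sigma_i(\PA)\big)\le\sum_{i=1}^kf\big(z_i+z_{2k+p+1-i}\big).
\end{equation}
In particular,
\begin{align}
\|\PA\|&\le z_1+z_{p+2},\label{eq:spec}\\
\|\PA\|_q^q&\le\sum_{i=1}^r(z_i+z_{r+\ell+1-i})^q,\qquad 0<q\le1,\label{eq:quasi}\\
\prod_{i=1}^k\sigma_i(\PA)&\le\prod_{i=1}^k(z_i+z_{2k+p+1-i}),\qquad 1\le k\le r.\label{eq:prod}
\end{align}
The same bounds hold for $AP_{\hV_\perp}$.
\end{Theorem}

Thus each leading noise singular value is paired with a later one, and none is used twice. When $\ell=r$, the nuclear norm bound $2(z_1+\cdots+z_r)$ of \eqref{eq:LHZ} becomes $z_1+\cdots+z_{2r}$. The right side of \eqref{eq:prod} is at most $\prod_{i\le k}2z_i$, so the singular values of $\PA$ are weakly log-majorized by $(2z_1,\dots,2z_r)$. Consequently \eqref{eq:LHZ} holds with the same constant $2$ for all $0<q\le\infty$.

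The proof does not bound the two terms of \eqref{eq:split} separately. It multiplies $B$ by suitable contractions so that the product is symmetric. The signal and the noise then have opposite skew-symmetric parts, and the projection error appears as a block of that part (Theorem~\ref{th:sym}).

Two lower bounds answer the two questions. Suppose $m\wedge n\ge r+\ell$. First, equality in \eqref{eq:main} is attained for \emph{every} $Z$ (Theorem~\ref{th:attain}). Second, for every sequence $\xi_1\ge\xi_2\ge\cdots\ge0$,
\begin{equation}\label{eq:minimax}
\min_{\cU}\ \max_{\substack{\rank(A)\le r\\ \sigma_i(Z)\le\xi_i\ \forall i}}\ \sum_{i=1}^kf\big(\sigma_i(P_{\cU_\perp}A)\big)=\sum_{i=1}^kf\big(\xi_i+\xi_{2k+p+1-i}\big),
\end{equation}
where $\cU$ ranges over all maps from $B$ to an $\ell$-dimensional subspace (Theorem~\ref{th:minimax}). The minimum is attained by $\hU$, which uses no knowledge of $\xi$, $r$, $k$ or $f$.

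For Schatten norms with $1<q<\infty$ we do not obtain the exact value for every spectrum. We do find the exact minimax error over Schatten balls (Theorem~\ref{th:schatten}). In the Frobenius norm the optimal inequality is
\[
\|\PA\|_F\le\sqrt{1+r/\ell}\;\|Z_{\max(r+\ell)}\|_F .
\]
We also show that the constant $(2^q+1)^{1/q}$, found in \cite[Theorem 1]{LHZ21} for the truncated SVD when $1\le q\le2$, remains the sharp one for $0<q<1$.

Pairings of this kind are known in other matrix problems. The nested pairing appears in Fiedler's bound for the determinant of a sum of Hermitian matrices \cite{Fie71}. Sums of consecutive singular values govern off-diagonal blocks in the work of Fomin, Fulton, Li and Poon \cite{FFLP05}, and related bounds use the spectral spread \cite{MSZ21}. Our Lemma~\ref{lm:skew} is in this tradition. The new step is the reduction of the projection error to it.

Section~\ref{sec:notation} collects notation and the classical facts we need. Section~\ref{sec:proof} proves Theorem~\ref{th:main}, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conseq} treats other norms, matrix estimation and subspace angles. Section~\ref{sec:num} evaluates the bounds on explicit spectra, and Section~\ref{sec:disc} lists what remains open.

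\subsection{Notation and Preliminaries}\label{sec:notation}

We write $\sigma(X)=(\sigma_1(X),\sigma_2(X),\dots)$ for the singular values in nonincreasing order, with $\sigma_i(X)=0$ once $i$ exceeds either dimension. For $0<q<\infty$ let $\|X\|_q=(\sum_i\sigma_i(X)^q)^{1/q}$. The spectral norm is $\|X\|=\|X\|_\infty$, and $X$ is a contraction if $\|X\|\le1$. As in \cite{LHZ21}, $X_{\max(j)}$ is the SVD of $X$ truncated to $j$ terms. The set $\bbO_{n,j}$ consists of the $n\times j$ matrices with orthonormal columns. For $W\in\bbO_{n,j}$ we put $P_W=WW^\top$ and let $W_\perp$ be an orthonormal complement. Direct sums are padded with zeros to the required size.

For $x,y\in[0,\infty)^N$, the weak log-majorization $x\wlog y$ means that, for each $j\le N$, the product of the $j$ largest entries of $x$ is at most the corresponding product for $y$. We use the following facts. Those without a citation are in \cite[Chapters II--IV]{Bha97}.
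\begin{itemize}
\item[(F1)] $\sigma_i(C_1XC_2)\le\|C_1\|\,\|C_2\|\,\sigma_i(X)$. If $\rank(Y)\le k$, then $\sigma_{i+k}(X+Y)\le\sigma_i(X)$.
\item[(F2)] (Weyl) The moduli of the eigenvalues of a square matrix $X$ are weakly log-majorized by $\sigma(X)$.
\item[(F3)] (Thompson \cite{Tho76}) For square $X,Y$ there are unitary $O_1,O_2$ with $|X+Y|\preceq O_1|X|O_1^*+O_2|Y|O_2^*$, where $|X|=(X^*X)^{1/2}$.
\item[(F4)] (Lidskii) For $N\times N$ Hermitian $H_1,H_2$ with eigenvalues in nonincreasing order, the vector $(\lambda_i(H_1)+\lambda_{N+1-i}(H_2))_i$ is majorized by $\lambda(H_1+H_2)$. Hence, for concave $f$,
\[
\sum_if\big(\lambda_i(H_1+H_2)\big)\le\sum_if\big(\lambda_i(H_1)+\lambda_{N+1-i}(H_2)\big).
\]
\item[(F5)] Let $\Psi:[0,\infty)^N\to\bbR$ be continuous, symmetric and nondecreasing in each coordinate, with $\Psi(e^{t_1},\dots,e^{t_N})$ convex in $t$. Then $x\wlog y$ implies $\Psi(x)\le\Psi(y)$.
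\item[(F6)] (Ky Fan) If $\sum_{i\le j}\sigma_i(X)\le\sum_{i\le j}\sigma_i(Y)$ for all $j$, then $X$ is no larger than $Y$ in every unitarily invariant norm.
\item[(F7)] (McCarthy \cite{McC67}) For $0<q\le1$, $\|X+Y\|_q^q\le\|X\|_q^q+\|Y\|_q^q$.
\end{itemize}
For positive vectors, (F5) is the monotonicity of symmetric increasing convex functions under weak majorization. In general, replace the zero entries of $x$ and $y$ by an $\varepsilon>0$ smaller than all their positive entries. This preserves $x\wlog y$, and we may let $\varepsilon\to0$.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

The argument has three parts. Theorem~\ref{th:sym} places the projection error inside the skew-symmetric part of a $2k\times2k$ matrix that is dominated by the noise. Lemma~\ref{lm:pair} shows that the pairing in \eqref{eq:main} respects this domination, and Lemma~\ref{lm:skew} bounds a block of a skew-symmetric part by that pairing. We deduce Theorem~\ref{th:main} from these statements and prove Theorem~\ref{th:sym} in Section~\ref{sec:sym}.

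\begin{Theorem}[A skew-symmetric representation of the projection error]\label{th:sym}
In the setting of Theorem~\ref{th:main}, suppose that $m\wedge n\ge r+\ell$ and $\sigma_\ell(B)>0$. Let $1\le k\le r$ and $X=\diag(\sigma_1(\PA),\dots,\sigma_k(\PA))$. Then there are $M\in\bbR^{2k\times2k}$ and $S\in\bbR^{k\times k}$ such that
\begin{equation}\label{eq:skew}
M-M^\top=\begin{bmatrix}S&X\\-X&0\end{bmatrix}
\end{equation}
and
\begin{equation}\label{eq:dom}
\sigma(M)\wlog(z_1,\dots,z_k,\ z_{k+p+1},\dots,z_{2k+p}).
\end{equation}
\end{Theorem}

For $x\in[0,\infty)^{2k}$ define
\[
\Psi_f(x)=\max_{\pi}\sum_{\{a,b\}\in\pi}f(x_a+x_b),
\]
where $\pi$ runs over the partitions of $\{1,\dots,2k\}$ into $k$ pairs.

\begin{Lemma}\label{lm:pair}
Let $f$ be admissible.
\begin{itemize}
\item[(i)] If $x_1\ge\cdots\ge x_{2k}\ge0$, then $\Psi_f(x)=\sum_{i=1}^kf(x_i+x_{2k+1-i})$.
\item[(ii)] If $x\wlog y$, then $\Psi_f(x)\le\Psi_f(y)$.
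\end{itemize}
\end{Lemma}

\begin{proof}
(i) Suppose $\pi$ contains distinct pairs $\{1,a\}$ and $\{b,2k\}$. Replace them by $\{1,2k\}$ and $\{a,b\}$. The two new sums have the same total as the old ones, and both lie in $[x_b+x_{2k},\,x_1+x_a]$. By concavity the objective does not decrease. So some optimal partition contains $\{1,2k\}$, and induction on $k$ gives the claim.

(ii) The function $f(e^{t_a}+e^{t_b})$ is the composition of the nondecreasing convex function $f\circ\exp$ with the convex function $\log(e^{t_a}+e^{t_b})$, so it is convex in $t$. Sums and maxima preserve convexity. Since $\Psi_f$ is also continuous, symmetric and nondecreasing, (F5) applies.
\end{proof}

\begin{Lemma}\label{lm:skew}
Let $M\in\bbR^{2k\times2k}$ satisfy \eqref{eq:skew} with $X=\diag(x_1,\dots,x_k)$ and $x_i\ge0$. Then $\sum_{i=1}^kf(x_i)\le\Psi_f(\sigma(M))$ for every admissible $f$.
\end{Lemma}

\begin{proof}
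Put $K=M-M^\top$ and $\mu=\sigma(M)$. The matrix
\[
K\begin{bmatrix}0&-I_k\\I_k&0\end{bmatrix}=\begin{bmatrix}X&-S\\0&X\end{bmatrix}
\]
has the same singular values as $K$. It is upper triangular, and its eigenvalues are $x_1,\dots,x_k$, each taken twice. Also, by (F3), $|K|\preceq H_1+H_2$ for positive semidefinite $H_1,H_2$ that both have eigenvalues $\mu$. Therefore
\begin{align*}
2\sum_{i=1}^kf(x_i)&\overset{(a)}{\le}\sum_{i=1}^{2k}f(\sigma_i(K))
\overset{(b)}{\le}\sum_{i=1}^{2k}f\big(\lambda_i(H_1+H_2)\big)\\
&\overset{(c)}{\le}\sum_{i=1}^{2k}f(\mu_i+\mu_{2k+1-i})\overset{(d)}{=}2\Psi_f(\mu).
\end{align*}
Step (a) uses (F2) and (F5), step (b) uses the monotonicity of eigenvalues and of $f$, step (c) is (F4), and step (d) is Lemma~\ref{lm:pair}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Appending zero rows and columns changes no singular value, and the padded $\hU$ is still a valid choice of leading singular vectors. So we may assume $m\wedge n\ge r+\ell$.

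If $\sigma_\ell(B)=0$, then $P_{\hU_\perp}B=0$ and $\PA=-P_{\hU_\perp}Z$. Hence $\sigma_i(\PA)\le z_i$, and \eqref{eq:main} follows. If $\sigma_\ell(B)>0$, take $M$ from Theorem~\ref{th:sym}. Lemmas~\ref{lm:skew} and~\ref{lm:pair} give
\begin{align*}
\sum_{i=1}^kf\big(\sigma_i(\PA)\big)\le\Psi_f(\sigma(M))&\le\Psi_f(z_1,\dots,z_k,z_{k+p+1},\dots,z_{2k+p})\\
&=\sum_{i=1}^kf(z_i+z_{2k+p+1-i}).
\end{align*}
For \eqref{eq:spec} take $k=1$ and $f(x)=x$. For \eqref{eq:quasi} take $k=r$ and $f(x)=x^q$, noting that $\rank(\PA)\le r$. For \eqref{eq:prod} take $f(x)=\log(\varepsilon+x)$, exponentiate, and let $\varepsilon\to0$. Transposition gives the bounds for $AP_{\hV_\perp}$.
\end{proof}

One might hope to explain \eqref{eq:LHZ} and its extension to $q<1$ by the termwise inequality $\sigma_i(\PA)\le2z_i$. That inequality is false, whatever constant is put in place of $2$.

\begin{Example}\label{ex:termwise}
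Let $r=\ell=2$, $\varepsilon>0$, and
\[
A=\begin{bmatrix}1&1/\varepsilon&0\\ \varepsilon&1&0\\0&0&1/2\\ \varepsilon&1&0\end{bmatrix},\qquad
Z=-\begin{bmatrix}0&1/\varepsilon&0\\ \varepsilon&0&0\\0&0&0\\ \varepsilon&1&0\end{bmatrix},\qquad
B=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1/2\\0&0&0\end{bmatrix}.
\]
Then $\rank(A)=2$ and $\hU=[e_1\ e_2]$. The last two rows of $A$ are orthogonal, so $\sigma_2(\PA)=1/2$. Replacing the second column of $Z$ by zero is a rank-one change and leaves a matrix of norm $\sqrt2\,\varepsilon$. Hence $z_2\le\sqrt2\,\varepsilon$.
\end{Example}

\subsection{Proof of Theorem \ref{th:sym}}\label{sec:sym}

We need a block version of the Householder reflection. The construction is classical; see \cite{SP88}.

\begin{Lemma}\label{lm:reflect}
Let $F,W\in\bbO_{n,r}$ with $F^\top W$ symmetric. There is a symmetric orthogonal matrix $R$ with $RF=W$ and $RW=F$ that fixes every vector orthogonal to both $F$ and $W$.
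\end{Lemma}

\begin{proof}
Let $R=I-2P$, where $P$ is the orthogonal projection onto the column span of $F-W$. Since $(F-W)^\top(F+W)=F^\top W-W^\top F=0$, we have $R(F+W)=F+W$ and $R(F-W)=W-F$. Adding and subtracting these identities gives $RF=W$ and $RW=F$. A vector orthogonal to $F$ and $W$ is annihilated by $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sym}]
By homogeneity, assume $\sigma_\ell(B)=1$.

\emph{Step 1: flattening the leading singular values.}
The matrix $D=\hU\hS_1^{-1}\hU^\top+P_{\hU_\perp}$ is a contraction. Replace $(A,Z,B)$ by $(DA,DZ,DB)$. This leaves $\PA$ unchanged and preserves the identity $A=AP_V$. By (F1), the new noise satisfies $\sigma_i(Z)\le z_i$, where $z_i$ still denotes the original spectrum. Now $B=\hU\hV^\top+\hU_\perp\hS_2\hV_\perp^\top$. Thus $\|B\|\le1$, and
\begin{equation}\label{eq:flat}
B^\top Bv=v\quad\text{and}\quad Bv\in\spn(\hU)\qquad\text{for all }v\in\spn(\hV).
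\end{equation}

\emph{Step 2: choosing bases.}
An SVD of the $(m-\ell)\times r$ matrix $\hU_\perp^\top AV$ provides $W\in\bbO_{n,r}$ with $\spn(W)=\spn(V)$, and $G\in\bbO_{m,k}$ with columns in $\spn(\hU_\perp)$, such that
\[
G^\top AW_k=X.
\]
Here and below, the subscript $k$ selects the first $k$ columns.

The space $\spn(\hV)\cap\spn(W)^\perp$ has dimension at least $\ell-r=p$. Choose $E\in\bbO_{n,p}$ with columns in this space; if $p=0$, all blocks involving $E$ are absent. Choose $F\in\bbO_{n,r}$ so that $[E\ \ F]$ is an orthonormal basis of $\spn(\hV)$. If $F^\top W=OH$ is a polar decomposition, then $(FO)^\top W=H$. After replacing $F$ by $FO$ we may therefore assume that $F^\top W$ is symmetric. Lemma~\ref{lm:reflect} gives a symmetric orthogonal $R$ with
\[
RE=E,\qquad RF=W,\qquad RW=F.
\]

\emph{Step 3: symmetrizing the observation.}
Define
\[
Q=[BE\ \ BF_k\ \ G],\qquad L=B^\top Q,\qquad N=Q^\top ZRL.
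\]
By \eqref{eq:flat}, $Q\in\bbO_{m,p+2k}$ and $L=[E\ \ F_k\ \ B^\top G]$. Since $L$ is a contraction, (F1) gives
\begin{equation}\label{eq:Nz}
\sigma_i(N)\le z_i\qquad\text{for all }i.
\end{equation}
We compute the three block columns of $ARL$. The first is $AE=0$, and the second is $AW_k$. The third is
\[
ARB^\top G=AW(RW)^\top B^\top G=AW(BF)^\top G=0,
\]
because $BF$ has columns in $\spn(\hU)$. Substituting $Z=B-A$ and $Q^\top B=L^\top$, we obtain
\begin{equation}\label{eq:N}
N=L^\top RL-[\,0\ \ Q^\top AW_k\ \ 0\,],
\end{equation}
with block columns of widths $p,k,k$. The matrix $L^\top RL$ is a symmetric contraction. Its first block column is $L^\top E=[I_p\ \ 0\ \ 0]^\top$, since $F_k^\top E=0$ and $G^\top BE=0$. Hence
\begin{equation}\label{eq:tri}
N=\begin{bmatrix}I_p&*\\0&M\end{bmatrix},\qquad M=M_0-\begin{bmatrix}Y&0\\X&0\end{bmatrix},
\end{equation}
where $M_0$ is symmetric and $Y=(BF_k)^\top AW_k$. This proves \eqref{eq:skew} with $S=Y^\top-Y$.

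\emph{Step 4: discarding $p$ singular values.}
Write $\nu_i=\sigma_i(N)$. Since $M$ is a submatrix of $N$, we have $\sigma_i(M)\le\nu_i\le z_i$. This gives the product inequalities in \eqref{eq:dom} for $j\le k$.

Now let $k<j\le2k$, and let $C_1,C_2\in\bbO_{2k,j}$ hold the leading $j$ left and right singular vectors of $M$. By \eqref{eq:tri}, the matrix $(I_p\oplus C_1)^\top N(I_p\oplus C_2)$ is block triangular with determinant $\prod_{i\le j}\sigma_i(M)$. By (F1), its singular values are at most $\nu_1,\dots,\nu_{j+p}$. Moreover, \eqref{eq:N} expresses $N$ as a contraction minus a matrix of rank at most $k$, so $\nu_i\le1$ for $i>k$. Dropping the factors $\nu_{k+1},\dots,\nu_{k+p}$ and using \eqref{eq:Nz}, we get
\[
\prod_{i=1}^j\sigma_i(M)\le\prod_{i=1}^{j+p}\nu_i\le\prod_{i=1}^kz_i\prod_{i=k+p+1}^{j+p}z_i .
\]
This completes the proof of \eqref{eq:dom}.
\end{proof}

Two comments on the proof are in order. First, a reflection is needed in Step 2 because $L^\top RL$ must be symmetric. A rotation taking $F$ to $W$ would not cancel the contribution of $B$. Second, the block $S$ in \eqref{eq:skew} is not controlled. The errors $\sigma_i(\PA)$ therefore enter Lemma~\ref{lm:skew} as eigenvalues of a triangular matrix, and they need not be singular values of $M-M^\top$. This is why the argument bounds their products although, by Example~\ref{ex:termwise}, it cannot bound each one by a multiple of $z_i$.

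\section{Lower Bounds}\label{sec:lower}

Both lower bounds are built from one $2\times2$ example.

\begin{Lemma}\label{lm:block}
Let $a\ge\beta\ge b\ge0$. There are $A_0,Z_0\in\bbR^{2\times2}$ such that $A_0+Z_0=\beta I_2$, $\sigma(Z_0)=(a,b)$, the first row of $A_0$ has length $a+b$, and its second row is zero.
\end{Lemma}

\begin{proof}
If $\beta=0$, take $A_0=-Z_0=\diag(a,0)$. Otherwise put
\[
t=\frac{\sqrt{(a^2-\beta^2)(\beta^2-b^2)}}{\beta},\qquad
A_0=\begin{bmatrix}\beta+ab/\beta&t\\0&0\end{bmatrix},\qquad
Z_0=\begin{bmatrix}-ab/\beta&-t\\0&\beta\end{bmatrix}.
\]
Since $t^2=a^2+b^2-\beta^2-a^2b^2/\beta^2$, we have $\|Z_0\|_F^2=a^2+b^2$. Together with $|\det Z_0|=ab$, this gives $\sigma(Z_0)=(a,b)$. The same identity gives $(\beta+ab/\beta)^2+t^2=(a+b)^2$.
\end{proof}

The length $a+b$ does not depend on $\beta\in[b,a]$. The intervals $[z_{2k+p+1-i},z_i]$ are nested, so a single $\beta$ serves all $k$ pairs.

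\begin{Theorem}\label{th:attain}
Let $m\wedge n\ge r+\ell$ and $1\le k\le r$. For every $Z\in\bbR^{m\times n}$ there are a matrix $A$ of rank at most $r$ and an SVD of $A+Z$ such that the $k$ largest singular values of $\PA$ are, in some order,
\[
z_i+z_{2k+p+1-i},\qquad i=1,\dots,k.
\]
In particular, equality holds in \eqref{eq:main} for all admissible $f$.
\end{Theorem}

\begin{proof}
Set $\beta=z_{k+p}$. For $i\le k$, let $(A_i,Z_i)$ be given by Lemma~\ref{lm:block} with $a=z_i$ and $b=z_{2k+p+1-i}$. The claim is invariant under multiplication by orthogonal matrices on either side, so we may assume
\[
Z=Z_1\oplus\cdots\oplus Z_k\oplus\diag(z_{k+1},\dots,z_{k+p})\oplus\diag(z_{2k+p+1},\dots,z_{m\wedge n}).
\]
Take
\begin{equation}\label{eq:Aext}
A=A_1\oplus\cdots\oplus A_k\oplus0_{p\times p}\oplus\beta I_{r-k},
\end{equation}
which has rank at most $r$. Then $B$ is diagonal and nonnegative. Its first $2k$ diagonal entries equal $\beta$, the next $\ell-k$ are at least $\beta$, and the rest are at most $\beta$. So $\hU$ may be taken to span $e_2,e_4,\dots,e_{2k}$ and $e_{2k+1},\dots,e_{\ell+k}$. With this choice, $\PA=A_1\oplus\cdots\oplus A_k$.
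\end{proof}

The example has a tie at $\sigma_\ell(B)$. Adding $\varepsilon\hU\hV^\top$ to $Z$ removes the tie, leaves $\PA$ unchanged, and moves each $z_i$ by at most $\varepsilon$.

The nonnormal blocks of Lemma~\ref{lm:block} are needed, as the analogous problem for sparse vectors has a smaller answer. For instance, let $r=\ell=2$ and $z=(4,3,2,1)$, so that the largest nuclear norm error is $10$. Suppose instead that $A$ and $Z$ are diagonal and $\hU$ selects two coordinates. If two signal entries are missed, both selected entries are pure noise. The modulus of each missed entry is then at most that of its own noise plus the smaller selected modulus, and the total is at most $9$. If one signal entry is missed, the error is at most $7$.

We now turn to the second question. A \emph{subspace estimator} is any deterministic map $B\mapsto\cU(B)\in\bbO_{m,\ell}$. For $\xi_1\ge\cdots\ge\xi_{m\wedge n}\ge0$, let
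\[
\mathcal G_r(\xi)=\big\{(A,Z):\ \rank(A)\le r,\ \ \sigma_i(Z)\le\xi_i\text{ for all }i\big\}.
\]
The estimator may depend on $r$, $\xi$ and the loss.

\begin{Theorem}[Exact minimax projection error]\label{th:minimax}
Let $m\wedge n\ge r+\ell$ and $1\le k\le r$. For every subspace estimator there is a pair $(A,Z)\in\mathcal G_r(\xi)$ such that, for each $j\le k$, $\sigma_j(P_{\cU_\perp}A)$ is at least the $j$-th largest of the numbers
\[
\xi_i+\xi_{2k+p+1-i},\qquad i=1,\dots,k.
\]
Consequently \eqref{eq:minimax} holds for every admissible $f$, and $\hU$ attains the minimum under any rule for breaking ties.
\end{Theorem}

\begin{proof}
Form $\beta$ and $(A_i,Z_i)$ as in the previous proof, with $\xi$ in place of $z$. Let $A'$ be the matrix \eqref{eq:Aext} and let
\[
Z'=Z_1\oplus\cdots\oplus Z_k\oplus\beta I_p\oplus0_{(r-k)\times(r-k)}.
\]
Both have order $\ell+k$, and $A'+Z'=\beta I_{\ell+k}$. The singular values of $Z'$ are $\xi_1,\dots,\xi_k$, then $p$ copies of $\xi_{k+p}$, then $\xi_{k+p+1},\dots,\xi_{2k+p}$, then zeros. Hence, for every orthogonal $O$ of order $\ell+k$, the pair $(OA'O^\top,OZ'O^\top)$, padded with zeros, belongs to $\mathcal G_r(\xi)$. All these pairs produce the same observation $B=\beta I_{\ell+k}\oplus0$, and therefore the same $\cU$.

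Since $\cU$ has $\ell$ columns, $\spn(e_1,\dots,e_{\ell+k})$ contains a $k$-dimensional subspace orthogonal to $\cU$. Choose $O$ so that $G=O[e_1\ e_3\ \cdots\ e_{2k-1}]$, padded with zeros, spans this subspace, and let $A=OA'O^\top$. Then $G^\top P_{\cU_\perp}A=G^\top A$, and this matrix has orthogonal rows of lengths $\xi_i+\xi_{2k+p+1-i}$. The first claim follows from (F1). It gives the lower bound in \eqref{eq:minimax}, and Theorem~\ref{th:main} gives the matching upper bound for $\hU$.
\end{proof}

Taking $\xi$ constant shows that, for every $0<q\le\infty$ and every $\ell$, the minimax projection error under the constraint $\|Z_{\max(r)}\|_q\le\rho$ used in \cite{LHZ21} is exactly $2\rho$. So the improvement in Theorem~\ref{th:main}, including the benefit of oversampling, cannot be expressed through $\|Z_{\max(r)}\|_q$ alone.

\section{Schatten-$q$, Matrix Estimation and Subspace Bounds}\label{sec:conseq}

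The range $q\le1$ in \eqref{eq:quasi} cannot be enlarged. If $r=\ell=2$ and $z=(1,1,0,0)$, its right side equals $2$, while Theorem~\ref{th:attain} with $k=1$ gives $\|\PA\|_q^q\ge2^q$. To cover the remaining exponents, define
\[
w_i=z_i-z_{i+p}+z_{2i+p-1}+z_{2i+p},\qquad
C_q=\begin{cases}1,&0<q\le1,\\[2pt] \big(1+(r/\ell)^{1/(q-1)}\big)^{1-1/q},&1<q<\infty,\\[2pt] 2,&q=\infty.\end{cases}
\]
For $\ell=r$ these reduce to $w_i=z_{2i-1}+z_{2i}$ and $C_q=\max\{1,2^{1-1/q}\}$.

\begin{Theorem}\label{th:schatten}
Let $B=A+Z$ with $\rank(A)\le r$.
\begin{itemize}
\item[(i)] In every unitarily invariant norm, $\PA$ is no larger than $\diag(w_1,\dots,w_r)$.
\item[(ii)] For every $0<q\le\infty$,
\[
\|\PA\|_q\le C_q\|Z_{\max(r+\ell)}\|_q .
\]
If $m\wedge n\ge r+\ell$, then the minimax value of $\|P_{\cU_\perp}A\|_q$ over $\rank(A)\le r$ and $\|Z\|_q\le\rho$ is exactly $C_q\rho$.
\end{itemize}
\end{Theorem}

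\begin{proof}
(i) We have $w_i\ge0$ and $\sum_{i\le k}w_i=\sum_{i\le k}(z_i+z_{2k+p+1-i})$. Sorting $w$ into nonincreasing order can only increase these partial sums. Apply \eqref{eq:main} with $f(x)=x$, and then (F6).

(ii) For $q\le1$ the inequality follows from \eqref{eq:quasi} and $(a+b)^q\le a^q+b^q$. For $q=\infty$ it follows from \eqref{eq:spec}. Let $1<q<\infty$, and pad with zeros so that $m\wedge n\ge r+\ell$. Put
\[
\beta=\sigma_\ell(B),\qquad x=\|\hU_\perp^\top ZV\|_q,\qquad y=\|\hU^\top ZV_\perp\|_q .
\]
Let $s_1,\dots,s_r\in[0,1]$ be the singular values of $\hV_\perp^\top V$. With $\Gamma=\hV^\top V$, the squared singular values of $\hV_\perp^\top V$ and of $\hV^\top V_\perp$ are the eigenvalues of $I_r-\Gamma^\top\Gamma$ and of $I_\ell-\Gamma\Gamma^\top$, respectively. So $\hV^\top V_\perp$ has singular values $s_1,\dots,s_r$ together with $p$ ones. Since $\hU^\top ZV_\perp=\hS_1\hV^\top V_\perp$ and $\hU_\perp^\top BV=\hS_2\hV_\perp^\top V$,
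\[
y^q\ge\beta^q\Big(p+\sum_{i=1}^rs_i^q\Big)\ge\frac{\ell}{r}\,\beta^q\sum_{i=1}^rs_i^q\ge\frac{\ell}{r}\,\|\hU_\perp^\top BV\|_q^q .
\]
By \eqref{eq:split} and H\"older's inequality,
\[
\|\PA\|_q\le x+(r/\ell)^{1/q}y\le C_q(x^q+y^q)^{1/q}.
\]
The matrix
\[
T=P_{\hU_\perp}ZP_V+P_{\hU}ZP_{V_\perp}=\tfrac12\big(Z+(P_{\hU_\perp}-P_{\hU})Z(P_V-P_{V_\perp})\big)
\]
has rank at most $r+\ell$ and satisfies $\|T\|_q^q=x^q+y^q$. It is the average of two matrices with the singular values of $Z$. Since $\|(\cdot)_{\max(r+\ell)}\|_q$ is a unitarily invariant norm \cite[Lemma 2]{LHZ21}, we get $\|T\|_q\le\|Z_{\max(r+\ell)}\|_q$. This proves the inequality.

For the lower bound, let $\tau=0$ if $q\le1$, $\tau=(r/\ell)^{1/(q-1)}$ if $1<q<\infty$, and $\tau=1$ if $q=\infty$. Let $\xi$ consist of $r$ entries $a$, then $\ell$ entries $\tau a$, then zeros, with $a$ chosen so that $\|\xi\|_q=\rho$. For finite $q$ we have $\ell\tau^q=r\tau$, so $\rho^q=ra^q(1+\tau)$. For $q=\infty$ we have $\rho=a$. Theorem~\ref{th:minimax} with $k=r$ forces an error of at least $r^{1/q}a(1+\tau)=C_q\rho$.
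\end{proof}

The ratio $r/\ell$ plays a similar role in the tight Euclidean bound for hard thresholding of vectors \cite{SL18}.

Part (i) is exact for noise with at most $p+1$ singular values above a flat bulk. Indeed, if $z_{p+2}=\cdots=z_{r+\ell}$, then $w_i=z_i+z_{r+\ell+1-i}$. For these spectra, Theorems~\ref{th:attain} and~\ref{th:minimax} show that (i) is attained and that $\hU$ is minimax in every unitarily invariant norm. For an arbitrary spectrum, $\ell=r$ and $1<q<\infty$, part (i) is within a factor $2^{1-1/q}$ of the minimax Schatten-$q$ error, because
\[
\sum_{i=1}^rw_i^q\le2^{q-1}\sum_{i=1}^{2r}z_i^q\le2^{q-1}\sum_{i=1}^r(z_i+z_{2r+1-i})^q .
\]

Next we consider the truncated SVD $\hA=\hU\hS_1\hV^\top$.

\begin{Theorem}\label{th:est}
Let $B=A+Z$ with $\rank(A)\le r$, and let $0<q\le1$. Then
\begin{equation}\label{eq:est}
\|\hA-A\|_q^q\le\sum_{i=1}^{\ell}z_i^q+\sum_{i=1}^r(z_i+z_{r+\ell+1-i})^q .
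\end{equation}
If $m\wedge n\ge r+\ell$, equality is attained for every $Z$ with $z_1=\cdots=z_\ell$. In particular, for $\ell=r$,
\[
\|\hA-A\|_q\le(2^q+1)^{1/q}\|Z_{\max(r)}\|_q ,
\]
and this constant is the best possible.
\end{Theorem}

\begin{proof}
As in \cite{LHZ21}, write $\hA-A=P_{\hU}Z-\PA$. The first term has rank at most $\ell$ and singular values at most $z_i$. So (F7) and \eqref{eq:quasi} give \eqref{eq:est}.

If $z_1=\cdots=z_\ell$, use the construction of Theorem~\ref{th:attain} with $k=r$. Then $a=\beta$ in every block, so all the blocks are diagonal. The matrix $\hA-A$ is diagonal with $\ell$ entries $\beta$ and $r$ entries $-(\beta+z_{r+\ell+1-i})$, which gives equality. The last bound follows from $z_{2r+1-i}\le z_i$, and it is attained when $z_1=\cdots=z_{2r}$.
\end{proof}

By comparison, applying (F7) directly to \eqref{eq:split} leads to the constant $3^{1/q}$.

Finally, suppose $\rank(A)=r$. Let $\sin\Theta(\hU,U)$ be the diagonal matrix of the sines of the $r$ principal angles between $U$ and $\hU$. These sines are the singular values of $P_{\hU_\perp}U$.

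\begin{Theorem}\label{th:sin}
If $\rank(A)=r$, then for every $0<q\le\infty$,
\[
\|\sin\Theta(\hU,U)\|\le\frac{z_1+z_{p+2}}{\sigma_r(A)},\qquad
\|\sin\Theta(\hU,U)\|_q\le\frac{\min\{2\|Z_{\max(r)}\|_q,\ C_q\|Z_{\max(r+\ell)}\|_q\}}{\sigma_r(A)} .
\]
The same bounds hold for $\sin\Theta(\hV,V)$.
\end{Theorem}

\begin{proof}
Since $P_{\hU_\perp}U=(\PA)V\Sigma^{-1}$, (F1) gives $\sigma_i(P_{\hU_\perp}U)\le\sigma_i(\PA)/\sigma_r(A)$. The three bounds now follow from \eqref{eq:spec}, from \eqref{eq:prod} with (F5), and from Theorem~\ref{th:schatten}(ii).
\end{proof}

For $\ell=r$ and $q=2$ we obtain
\begin{equation}\label{eq:sinF}
\|\sin\Theta(\hU,U)\|_F\le\frac{\sqrt2\,\|Z_{\max(2r)}\|_F}{\sigma_r(A)} .
\end{equation}
Vu and Lei \cite[Corollary 4.1]{VL13} have the numerator $\sqrt2\|Z\|_F$ in the positive semidefinite case, and \cite[Theorem 5]{LHZ21} has $2\|Z_{\max(r)}\|_F$. Neither of these is always smaller than the other. The numerator in \eqref{eq:sinF} is at most both, and no symmetry is required.

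\section{Numerical Comparisons}\label{sec:num}

The worst-case errors are now available in closed form, so we can compare them with \eqref{eq:LHZ} without simulation. We assume $m\wedge n\ge r+\ell$.

First take $z_i=1/i$ and the nuclear norm, and let $h_j=\sum_{i\le j}1/i$. The bound \eqref{eq:LHZ} equals $2h_r$, whereas the exact worst-case error is $h_r+h_{r+\ell}-h_\ell$. Table~\ref{tab} lists some values. Since $h_{r+\ell}-h_\ell\le\log2$, the ratio of the two quantities tends to $2$ as $r$ grows.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
$r$&Bound \eqref{eq:LHZ}&Exact, $\ell=r$&Exact, $\ell=2r$\\
\midrule
4&4.17&2.72&2.47\\
8&5.44&3.38&3.11\\
16&6.76&4.06&3.78\\
\bottomrule
\end{tabular}
\caption{Worst-case value of $\|\PA\|_1$ for the noise spectrum $z_i=1/i$.}\label{tab}
\end{table}

Second, take $\ell=r$, $z_1=1$ and $z_2=z_3=\cdots=\tau\le1$. This idealizes the rank-one plus white noise used in the experiments of \cite{LHZ21}. The spectrum has one value above a flat bulk, so Theorem~\ref{th:schatten}(i) is exact. The worst-case squared Frobenius error is
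\[
(1+\tau)^2+4(r-1)\tau^2,
\]
while \eqref{eq:LHZ} gives $4+4(r-1)\tau^2$. The factor $2$ is therefore needed for the bulk, but not for an isolated large singular value.

\section{Discussions}\label{sec:disc}

For every noise spectrum and every amount of oversampling, we have found the worst-case perturbation projection error in the Ky Fan norms, in the Schatten-$q$ quasi-norms with $q\le1$, and for products of leading singular values. For all these losses the empirical singular subspace is exactly minimax. The proofs also apply to complex matrices, with transposes replaced by conjugate transposes.

Three questions remain open. The first is the exact error for a general spectrum when $1<q<\infty$. For $\ell=r$, Theorem~\ref{th:schatten}(i) pairs consecutive singular values. The intervals $[z_{2i},z_{2i-1}]$ usually have no common point, so the construction of Section~\ref{sec:lower} does not realize all these pairs at once. The second is the exact worst case of $\hA-A$ when the leading noise singular values differ; we have shown \eqref{eq:est} to be attained only when they are equal. The third concerns randomized estimators. The proof of Theorem~\ref{th:minimax} chooses the signal after the estimator's output is fixed, so it does not determine the minimax expected error of a randomly chosen subspace.

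\begin{thebibliography}{FFLP05}

\bibitem[Bha97]{Bha97} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[CZ18]{CZ18} T. T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.}, 46:60--89, 2018.

\bibitem[DK70]{DK70} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem[FFLP05]{FFLP05} S. Fomin, W. Fulton, C.-K. Li, and Y.-T. Poon. Eigenvalues, singular values, and Littlewood--Richardson coefficients. \emph{Amer. J. Math.}, 127:101--127, 2005.

\bibitem[Fie71]{Fie71} M. Fiedler. Bounds for the determinant of the sum of Hermitian matrices. \emph{Proc. Amer. Math. Soc.}, 30:27--31, 1971.

\bibitem[LHZ21]{LHZ21} Y. Luo, R. Han, and A. R. Zhang. A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. \emph{Linear Algebra Appl.}, 630:225--240, 2021. arXiv:2008.01312.

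\bibitem[LW20]{LW20} H. Lyu and R. Wang. An exact $\sin\Theta$ formula for matrix perturbation analysis and its applications. arXiv:2011.07669, 2020.

\bibitem[McC67]{McC67} C. A. McCarthy. $c_p$. \emph{Israel J. Math.}, 5:249--271, 1967.

\bibitem[MSZ21]{MSZ21} P. Massey, D. Stojanoff, and S. Zarate. Norm inequalities for the spectral spread of Hermitian operators. arXiv:2106.09092, 2021.

\bibitem[OVW18]{OVW18} S. O'Rourke, V. Vu, and K. Wang. Random perturbation of low rank matrices: Improving classical bounds. \emph{Linear Algebra Appl.}, 540:26--59, 2018.

\bibitem[SL18]{SL18} J. Shen and P. Li. A tight bound of hard thresholding. \emph{J. Mach. Learn. Res.}, 18(208):1--42, 2018.

\bibitem[SP88]{SP88} R. Schreiber and B. Parlett. Block reflectors: Theory and computation. \emph{SIAM J. Numer. Anal.}, 25:189--205, 1988.

\bibitem[Tho76]{Tho76} R. C. Thompson. Convex and concave functions of singular values of matrix sums. \emph{Pacific J. Math.}, 66:285--290, 1976.

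\bibitem[VL13]{VL13} V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.}, 41:2905--2947, 2013.

\bibitem[Wan24]{Wan24} K. Wang. Analysis of singular subspaces under random perturbations. arXiv:2403.09170, 2024.

\bibitem[Wed72]{Wed72} P.-\AA. Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 12:99--111, 1972.

\bibitem[YWS15]{YWS15} Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika}, 102:315--323, 2015.

\bibitem[ZL26]{ZL26} Z. S. Zhong and S. Ling. High-order perturbation and inference for low-rank models: A unified and deterministic framework. arXiv:2612.36419, 2026.

\bibitem[ZX18]{ZX18} A. Zhang and D. Xia. Tensor SVD: Statistical and computational limits. \emph{IEEE Trans. Inform. Theory}, 64:7311--7338, 2018.

\end{thebibliography}

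\end{document}
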